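\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}

\title{Supermodularity of $f$-Divergences with a Single Chord}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior distribution can be approximated by a mixture of kernels that is built one component at a time. Tiulpin and Blaschko supported this strategy by showing that every $f$-divergence between the target and the mixture is a supermodular function of the set of components. Their proof, like its shortest textbook variant, rests on two intermediate results: the perspective of a convex function is convex, and a convex function of a non-negative modular function is supermodular. This paper gives a proof that needs neither. We replace the generator $f$ by one of its chords, and the required inequality follows in one line from the definition of convexity. The proof covers every convex generator, allows the densities to vanish, and does not use the finiteness assumption of the original statement.
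\end{abstract}

\section{Introduction}
Ensembles of neural networks are widely used to quantify how far a prediction can be trusted \citep{lakshminarayanan2017}. From a Bayesian perspective, the members of an ensemble should jointly represent the posterior. Choosing them is then a subset selection problem, and what can be guaranteed about it depends on the structure of the objective.

\citet{tiulpin2022} identified such a structure. They place a kernel at each of the $M$ members and compare the resulting mixture with the posterior through an $f$-divergence. Their main result, Theorem~1 of their paper, states that this objective is supermodular for every $f$ when $M$ is fixed. It connects ensemble construction to greedy algorithms for submodular maximization \citep{buchbinder2014}.

The original proof first establishes that $x\mapsto xf(p/x)$ is convex for each $p>0$, by transforming a $3\times3$ determinant. It then quotes a theorem on composing convex and modular functions. A textbook computation can replace the determinants, but both stages remain. In this work, we show that the theorem can be reached directly.

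\paragraph{Summary of the contributions.} The theorem is due to \citet{tiulpin2022}, and bounding a convex function by a chord is classical. What this paper adds is the following.
\begin{enumerate}
\item We prove the theorem from one chord of $f$, with no lemma and no computation of convex weights, derivatives or determinants.
\item We cover the empty ensemble, vanishing densities and infinite divergences, so the finiteness assumption can be dropped.
\end{enumerate}

\section{Preliminaries}
\subsection{Problem statement}
Let $p$ be a probability density with respect to a base measure $dz$, and let $V$ be a ground set of candidate members. Each $v\in V$ carries a kernel $K_v$, which is also a probability density. Fix an ensemble size $M\geq1$. For a finite set $Z\subseteq V$, put
\begin{equation}\label{eq:mixture}
q_Z(z)=\frac1M\sum_{v\in Z}K_v(z).
\end{equation}
The task is to choose $Z$ with $|Z|=M$ so that $q_Z$ is close to $p$. The divisor in \eqref{eq:mixture} is $M$ for sets of every size. This is the \emph{cardinality-fixed setting} of \citet[Appendices A.1 and A.2]{tiulpin2022}.

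\subsection{Set functions}
All subsets of $V$ below are finite. Since a divergence can be infinite, we use the form of supermodularity that involves no subtraction.

\begin{definition}[Supermodularity]\label{def:super}
A set function $G$ with values in $(-\infty,\infty]$ is supermodular if, for all $A,B\subseteq V$,
\begin{equation}\label{eq:super}
G(A)+G(B)\leq G(A\cap B)+G(A\cup B).
\end{equation}
It is modular if equality always holds. The negative of a supermodular function is called submodular.
\end{definition}

For $A\subseteq B$ and $x\in V\setminus B$, applying \eqref{eq:super} to the sets $A\cup\{x\}$ and $B$ gives
\begin{equation}\label{eq:marginal}
G(A\cup\{x\})-G(A)\leq G(B\cup\{x\})-G(B)
\end{equation}
whenever neither side is $\infty-\infty$. Inequality \eqref{eq:marginal} is the definition used by \citet{tiulpin2022}, so it suffices to prove \eqref{eq:super}.

\section{Supermodular analysis of $f$-divergences with a chord}
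\subsection{One chord is enough}
\paragraph{Main result.} We use the standard definition of an $f$-divergence \citep{ali1966,csiszar1967,liese2006}. Its second argument need not have total mass one.

\begin{definition}[$f$-divergence]\label{def:fdiv}
Let $f:[0,\infty)\to(-\infty,\infty]$ be convex and finite on $(0,\infty)$, with $f(1)=0$. A generator given only on $(0,\infty)$ is extended by its limit at $0$. For an integrable function $q\geq0$, set
\begin{equation}\label{eq:fdiv}
D_f(p\|q)=\int q(z)\,f\!\left(\frac{p(z)}{q(z)}\right)dz,
\end{equation}
with the usual conventions
\begin{equation}\label{eq:conv}
0\,f\!\left(\frac00\right)=0,\qquad
0\,f\!\left(\frac u0\right)=\lim_{\varepsilon\downarrow0}\varepsilon f\!\left(\frac u\varepsilon\right)\in(-\infty,\infty]\quad\text{for }u>0.
\end{equation}
\end{definition}

The limit in \eqref{eq:conv} exists because $f(t)/(t-1)$ is non-decreasing for $t>1$. If $s$ is the slope of a supporting line of $f$ at $1$, the integrand in \eqref{eq:fdiv} is at least the integrable function $s(p-q)$. Hence these integrals exist in $(-\infty,\infty]$ and can be added. When $p$ vanishes almost everywhere on $\{q=0\}$, as \citet{tiulpin2022} assume in their definition, the second convention plays no role.

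\begin{theorem}\label{thm:main}
For every generator $f$, density $p$, family of kernels $(K_v)_{v\in V}$ and fixed $M$, the set function $Z\mapsto D_f(p\|q_Z)$ is supermodular.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The idea is that an affine generator $t\mapsto\alpha t+\beta$ turns the integrand into $\alpha p+\beta q_Z$, which is modular in $Z$. At each point $z$, we choose the affine function that agrees with $f$ at the density ratios of $A\cap B$ and $A\cup B$. The ratios of $A$ and $B$ lie between these two, where $f$ is below its chord.

\paragraph{The role of the fixed cardinality.} The theorem would be false with $|Z|$ in place of $M$ in \eqref{eq:mixture}, so the setting above cannot be relaxed in that way. On a two-point space, take $f(t)=|t-1|$ and
\[
p=K_1=(\tfrac12,\tfrac12),\qquad K_2=(\tfrac34,\tfrac14),\qquad K_3=(\tfrac14,\tfrac34).
\]
With divisor $|Z|$, the sets $\{1,2\}$ and $\{1,3\}$ each have divergence $1/4$, while their intersection and union have divergence $0$.

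\subsection{Comparison with the two-stage proof}\label{sec:comparison}
\paragraph{The shortest earlier route.} The simplest earlier argument known to us follows the plan of \citet{tiulpin2022}, with a short standard proof for each stage. Fix a point $z$ at which $p$ and the four mixtures are positive. Let $a,b,c,d$ be the values of $q_{A\cap B},q_A,q_B,q_{A\cup B}$ there, and suppose $a<d$.
\begin{enumerate}
\item One proves that the perspective $\varphi(x)=xf(p/x)$ is convex \citep[see][Section 3.2.6]{boyd2004}. For $x=\lambda x_1+(1-\lambda)x_2$, one changes the weights to $\lambda x_1/x$ and $(1-\lambda)x_2/x$, checks that they average $p/x_1$ and $p/x_2$ to $p/x$, applies the convexity of $f$, and multiplies by $x$.
\item One proves the composition rule \citep[Appendix A]{stobbe2010}. With $\theta=(b-a)/(d-a)$, one checks that $b=(1-\theta)a+\theta d$ and $c=\theta a+(1-\theta)d$, applies the convexity of $\varphi$ to each, and adds the results.
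\end{enumerate}
It then remains to treat zero values and to integrate.

\paragraph{What the chord removes.} In our proof, the single line \eqref{eq:chord} replaces both stages. The two arguments are related, since a chord $\alpha t+\beta$ of $f$ corresponds to the chord $\alpha p+\beta x$ of $\varphi$. However, drawing the chord on $f$ means that no second function has to be proved convex. Both systems of weights disappear as well, and $\alpha$ and $\beta$ are never computed. The only identity left to check is $b+c=a+d$.

\section{Related work}
\paragraph{Divergences as set functions.} \citet{bilmes2017} relate the Kullback--Leibler and $\alpha$-divergences to sums of concave functions of modular functions. \citet{steck2018} uses a submodular objective derived from the Kullback--Leibler divergence to calibrate recommendations. Apart from \citet{tiulpin2022}, the closest results are those of \citet{kleinberg2022,kleinberg2023}, who study $f$-divergences on finite spaces and also work with mixtures of mass less than one. Theorem~4 of their second paper obtains a monotone submodular function from any bounded monotone $f$-divergence, which they explain by the concavity of the negated divergence.

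\paragraph{Composition rules.} That a concave function of a non-negative modular function is submodular is a standard fact \citep{stobbe2010,bach2013}, and so is the convexity of perspectives \citep{boyd2004}. Our proof invokes neither.

\paragraph{Chord bounds.} Replacing a convex function by its chord is the idea behind the Edmundson--Madansky and Lah--Ribari\v{c} inequalities \citep{madansky1959,lah1973}, and we borrow it from there. \citet{binette2019} applies it to the generator of an $f$-divergence to obtain sharp reverse Pinsker inequalities. Our line \eqref{eq:chord} is the instance of this bound for a random variable that takes the values $p/b$ and $p/c$ with probabilities proportional to $b$ and $c$. We have not seen this instance used to prove Theorem~\ref{thm:main}.

\section{Discussion}
We have derived the supermodularity of $f$-divergences from two facts: an affine generator gives a modular integrand, and a convex generator lies below its chords. The proof uses only that $q_Z$ is a sum of non-negative terms indexed by $Z$. It therefore applies unchanged when each kernel has its own fixed non-negative weight.

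This work has two limitations. Firstly, the two-stage argument is already short for a reader who takes both of its ingredients as known. The gain described in Section~\ref{sec:comparison} is that they no longer have to be quoted or proved. Secondly, we address only the supermodularity theorem, and make no claim about the training algorithm built on it. In particular, the greedy guarantees still require a finite objective. This is a real restriction, because $D_f(p\|q_\emptyset)=\lim_{t\to\infty}f(t)/t$ is infinite for generators such as $t\log t$.

\appendix
\section{Proofs}
\subsection{Proof of Theorem 1}\label{app:proof}

\begin{restated}
For every generator $f$, density $p$, family of kernels $(K_v)_{v\in V}$ and fixed $M$, and for all finite $A,B\subseteq V$,
\[
D_f(p\|q_A)+D_f(p\|q_B)\leq D_f(p\|q_{A\cap B})+D_f(p\|q_{A\cup B}).
\]
\end{restated}

\begin{proof}
Fix $z$, write $p$ for $p(z)$, and let $a,b,c,d$ be the values of $q_{A\cap B},q_A,q_B,q_{A\cup B}$ at $z$. By \eqref{eq:mixture}, we have $b,c\in[a,d]$ and $b+c=a+d$.

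Suppose that $p,a>0$. Take a line $t\mapsto\alpha t+\beta$ that agrees with $f$ at $p/d$ and $p/a$ (any such line if the two points coincide). By convexity, $f(t)\leq\alpha t+\beta$ on the interval $[p/d,\,p/a]$, which contains $p/b$ and $p/c$. Therefore
\begin{equation}\label{eq:chord}
b f\!\left(\frac pb\right)+c f\!\left(\frac pc\right)
\;\leq\;2\alpha p+\beta(b+c)
\;=\;2\alpha p+\beta(a+d)
\;=\;a f\!\left(\frac pa\right)+d f\!\left(\frac pd\right).
\end{equation}

The inequality between the two ends of \eqref{eq:chord} also holds at zero values. If $a=0<p$, apply it to $a+\varepsilon,b+\varepsilon,c+\varepsilon,d+\varepsilon$ and let $\varepsilon\downarrow0$, using \eqref{eq:conv} and the continuity of $f$ on $(0,\infty)$. If $p=0$, both ends equal $(a+d)f(0)$, where $0\cdot\infty=0$. Integrating over $z$ gives the theorem.
\end{proof}

\end{document}
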